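# A Corrected Implicit Function Theorem for Optimization Problems, with a Short Proof

Claude

*Autonomous unpublished manuscript*

## PREFACE

To differentiate the solution of a mathematical program with respect to a parameter, one linearizes its Kuhn-Tucker conditions. The main theorem of Bigelow and Shapiro (Ref. 1, Sec. III, Theorem 3) asserts that this gives the right-hand derivative whenever the original and the linearized conditions are both uniquely solvable.

That assertion is false as printed, so it cannot be proved at its stated strength. This report gives a counterexample, identifies the missing hypothesis, and proves the corrected theorem by an elementary argument.

## SUMMARY

Consider a smooth one-parameter program satisfying the two uniqueness hypotheses above. Its linearized conditions are the Kuhn-Tucker conditions of a quadratic program. We prove that the derivative formula holds if this quadratic program has a local minimizer.

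When the points being differentiated solve the original program, this condition is also necessary. For such points we therefore obtain every true instance of the printed theorem. For convex programs the condition is automatic, and the theorem stands as printed.

The companion theorem of Ref. 1 on systems of inequalities needs no added hypothesis. It is proved directly in the Appendix.

## CONTENTS

I. Introduction
II. The General Case, Counterexample and Correction
III. Proof of the Corrected Theorem
IV. Convex Problems and Other Special Cases
V. Kuhn-Tucker Points That Need Not Be Minima
Appendix. Systems of Inequalities
References

## I. INTRODUCTION

Suppose that a program depends on a parameter $t\ge 0$ and has a solution $x(t)$ with multipliers $\pi(t)$. Any limit of the difference quotients of $(x,\pi)$ at $t=0$ is easily seen to satisfy the linearized Kuhn-Tucker conditions. The difficulty is to keep these quotients bounded.

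We avoid estimating them. We magnify the program by the factor $1/t$, so that it tends to a quadratic program. Minimizing a penalty function over a fixed ball then produces an exact Kuhn-Tucker point with the desired expansion. By uniqueness, that point is $(x(t),\pi(t))$.

Beyond calculus and compactness, the proof uses two facts. A point outside a polytope can be separated from it, and a local minimizer of a smooth function under linear constraints has Kuhn-Tucker multipliers. We need neither the enumeration of active sets in Ref. 1 nor the stability theorem of Ref. 2 on which that argument rests. We also need no Lipschitz estimate, fixed point theorem, or earlier implicit function theorem.

Section II contains the counterexample and the corrected statement, and Sec. III the proof. Section IV lists cases in which the printed statement is valid. Section V records a standard supplement for points that need not be minima. The Appendix treats systems of inequalities. The proof in Sec. III depends on none of the later material.

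The strictly complementary case goes back to Fiacco and McCormick (Ref. 3). Jittorntrum (Ref. 4) removed strict complementarity, assuming independent active gradients and a strong second-order condition. Reference 5 surveys later results under second-order conditions. Gauvin and Janin (Ref. 6) study Hölder and Lipschitz behavior along a fixed direction. The approach of King and Rockafellar (Ref. 7) excludes nonzero solutions of the homogeneous linearized system, and the elementary one of Christof and Wachsmuth (Ref. 8) assumes bounded quotients. Our main theorem makes none of these assumptions, but it retains the uniqueness hypotheses of Ref. 1. We know of no earlier statement of it or of the counterexample.

The ingredients are familiar. The magnified objective is a second-order difference quotient (Ref. 9, Chap. 13). Obtaining multipliers by minimizing a penalty on a ball is McShane's method (Ref. 10), used here with an exact penalty (Ref. 11). That uniqueness of multipliers is itself a constraint qualification is due to Kyparisis (Ref. 12). Our Lemma 3 is a form of the known persistence of strict local minimizers (see, for example, Ref. 13, Theorem 4.4), and we prove it in full. The saving comes from applying it after magnification, where persistence alone gives the derivative.

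## II. THE GENERAL CASE, COUNTEREXAMPLE AND CORRECTION

For $0\le t<s$ and $x\in E^n$, consider

$$
\text{Min } f(x,t)\qquad \text{s.t. } g_i(x,t)\le 0,\quad i=1,\dots,m. \tag{1}
$$

With $L(x,\pi,t)=f(x,t)+\pi\cdot g(x,t)$, the Kuhn-Tucker conditions are

$$
\nabla_xL(x,\pi,t)=0,\qquad g(x,t)\le0,\qquad \pi\ge0,\qquad \pi\cdot g(x,t)=0. \tag{2}
$$

Let $(x^0,\pi^0)$ satisfy (2) at $t=0$. Throughout, $g$, $\nabla_xf$ and the $\nabla_xg_i$ are assumed continuously differentiable in $(x,t)$ near $(x^0,0)$. Put

$$
I=\{i\mid \pi^0_i>0\},\qquad J=\{i\mid g_i(x^0,0)<0\},
$$

and let $K$ consist of the remaining indices. Evaluate at $(x^0,\pi^0,0)$ the derivatives

$$
H=\frac{\partial^2L}{\partial x^2},\qquad c=\frac{\partial^2L}{\partial t\,\partial x},\qquad A=\frac{\partial g}{\partial x},\qquad b=\frac{\partial g}{\partial t}.
$$

The linearized conditions, numbered (10) in Ref. 1, are the following conditions on $(d,\mu)$:

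$$
\begin{aligned}
&Hd+c+A^T\mu=0,\\
&(Ad+b)_i=0, && i\in I,\\
&\mu_i=0, && i\in J,\\
&(Ad+b)_i\le0,\quad \mu_i\ge0,\quad \mu_i(Ad+b)_i=0, && i\in K.
\end{aligned} \tag{3}
$$

By the *homogeneous system* we mean (3) with $b=0$ and $c=0$. Conditions (3) are the Kuhn-Tucker conditions of

$$
\text{Min } \tfrac12d^THd+c\cdot d\qquad \text{s.t. } (Ad+b)_i=0\ \ (i\in I),\quad (Ad+b)_i\le0\ \ (i\in K). \tag{4}
$$

The hypotheses of Bigelow and Shapiro are:

**(U)** For each $t\in[0,s)$, system (2) has exactly one solution $(x(t),\pi(t))$; and system (3) has exactly one solution $(\dot x,\dot\pi)$.

Their conclusion is

$$
\lim_{t\to0+}\frac{x(t)-x^0}{t}=\dot x,\qquad \lim_{t\to0+}\frac{\pi(t)-\pi^0}{t}=\dot\pi. \tag{5}
$$

**THEOREM 1.** Hypothesis (U) does not imply (5). This remains so when $f$ is a polynomial, the constraints are linear with independent gradients, $(x(t),\pi(t))$ is continuous, and each $x(t)$ is a global minimizer.

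*Proof.* For $0\le t<1$, take $g_1=-x_1$, $g_2=-x_2$ and

$$
f(x,t)=\tfrac12x_1^2+x_1x_2+\tfrac13x_2^3-(t-t^2)x_1-tx_2 .
$$

Conditions (2) say that $x\ge0$, $\pi\ge0$, $x\cdot\pi=0$, and

$$
\pi_1=x_1+x_2-t+t^2,\qquad \pi_2=x_1+x_2^2-t .
$$

If $x_1>0$, then $\pi_1=0$, which forces $t>0$ and $x_2<1$. But then $\pi_2=\pi_2-\pi_1=x_2^2-x_2-t^2<0$. Hence $x_1=0$, and the conditions on $x_2$ and $\pi_2$ leave exactly one solution:

$$
x(t)=(0,\sqrt t\,),\qquad \pi(t)=(\sqrt t-t+t^2,\ 0).
$$

Since $f$ tends to infinity with $|x|$ on the feasible quadrant, a global minimizer exists. It satisfies (2), so it is $x(t)$.

Here $K=\{1,2\}$. Conditions (3) say that $d\ge0$, $\mu\ge0$, $d\cdot\mu=0$, and

$$
\mu_1=d_1+d_2-1,\qquad \mu_2=d_1-1 .
$$

From $\mu_2\ge0$ we get $d_1\ge1$, and so $\mu_1=0$. The only solution is therefore $d=(1,0)$, $\mu=0$. Thus (U) holds, while $x(t)$ has no right-hand derivative at $0$. Q.E.D.

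The step of Ref. 1 that fails is its Lemma 2. That lemma says that every pattern of active constraints occurring arbitrarily near $t=0$ has a solvable linearization. It is deduced from a result that presupposes convergence of the difference quotients. In our example the pattern is $\pi_1>0$, $x_2>0$. Its linearization requires $d_1=\mu_2=0$, contrary to $\mu_2=d_1-1$.

The quadratic program of the example has no local minimizer. Along the feasible segment $d=(1-\lambda,\lambda)$, which starts at its only Kuhn-Tucker point, the objective equals $-\frac12-\frac12\lambda^2$. For solutions of (1), this is the only obstruction.

**THEOREM 2.** Assume (U).

(i) If (4) has a local minimizer, then (5) holds.

(ii) If $x(t)$ solves (1) for all small $t>0$ and (4) has no global minimizer, then $|x(t)-x^0|/t\to\infty$ as $t\to0+$.

In particular, when the $x(t)$ solve (1), formula (5) holds if and only if (4) has a solution.

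## III. PROOF OF THE CORRECTED THEOREM

Assume (U). All limits are taken as $t\to0+$. Define the magnified objective and constraints by

$$
\varphi_t(d)=\frac{L(x^0+td,\pi^0,t)-L(x^0,\pi^0,t)}{t^2},\qquad
\gamma_t(d)=\frac{g(x^0+td,t)-g(x^0,0)}{t},
$$

and put $\varphi_0(d)=\frac12d^THd+c\cdot d$ and $\gamma_0(d)=Ad+b$. Write $\gamma_t'$ for the Jacobian of $\gamma_t$. Since $\nabla_xL(x^0,\pi^0,0)=0$, differentiability gives, uniformly on every ball,

$$
\nabla\varphi_t(d)=\frac{\nabla_xL(x^0+td,\pi^0,t)}{t}\to Hd+c,\qquad \gamma_t\to\gamma_0,\qquad \gamma_t'\to A .
$$

As $\varphi_t(0)=0$, also $\varphi_t\to\varphi_0$ uniformly on every ball. Let

$$
\Lambda=\{\mu\in E^m\mid \mu_i=0\ (i\in J),\ \ \mu_i\ge0\ (i\in K)\},
$$

$$
v(y)=\sum_{i\in I}|y_i|+\sum_{i\in K}\max(y_i,0),\qquad D_t=\{d\mid v(\gamma_t(d))=0\}.
$$

Problem (4) is that of minimizing $\varphi_0$ on $D_0$. The Kuhn-Tucker conditions for minimizing a function $\psi_t$ on $D_t$ can be written

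$$
\nabla\psi_t(d)+\gamma_t'(d)^T\mu=0, \tag{6.1}
$$

$$
\mu\ \text{ maximizes }\ \nu\cdot\gamma_t(d)\ \text{ over }\ \nu\in\Lambda. \tag{6.2}
$$

Indeed, (6.2) says, coordinate by coordinate, that $\mu\in\Lambda$, $d\in D_t$, and $\mu_i\gamma_{t,i}(d)=0$ for all $i$. For $t=0$ and $\psi_0=\varphi_0$, system (6) is (3).

**LEMMA 3.** Let $B$ be a closed ball centered at $e\in D_0$. Let $\psi_t$ be continuously differentiable functions that converge to $\psi_0$ uniformly on $B$, together with their gradients. If $e$ is the only minimizer of $\psi_0$ on $B\cap D_0$, then for small $t>0$ system (6) has a solution $(d_t,\mu_t)$, with $d_t\to e$ and $\mu_t$ bounded.

*Proof.* Put $\varepsilon_t=\max_B|v(\gamma_t)-v(\gamma_0)|$ and $R_t=(t+\varepsilon_t)^{-1/2}$, so that $R_t\to\infty$ and $R_t\varepsilon_t\to0$. Let $d_t$ minimize

$$
P_t(d)=\psi_t(d)+R_t\,v(\gamma_t(d))
$$

on $B$. The inequality $P_t(d_t)\le P_t(e)$ gives

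$$
\psi_0(d_t)+R_t\,v(\gamma_0(d_t))\le\psi_0(e)+o(1).
$$

Every limit point $d$ of $d_t$ therefore lies in $B\cap D_0$ and satisfies $\psi_0(d)\le\psi_0(e)$. Hence $d_t\to e$, and $d_t$ is interior to $B$ for small $t$.

Now $P_t$ is the maximum of the smooth functions $\psi_t+\nu\cdot\gamma_t$, as $\nu$ runs over the vertices of the box

$$
\Lambda_t=\{\nu\in\Lambda\mid |\nu_i|\le R_t\ \text{for all } i\}.
$$

Consider those functions that attain the maximum at $d_t$. Some convex combination of their gradients vanishes there, since otherwise separation gives a direction that decreases all of them, and hence $P_t$. The same combination of the vertices is a point $\mu_t$ that satisfies (6.1) at $d_t$ and maximizes $\nu\cdot\gamma_t(d_t)$ over $\Lambda_t$.

Suppose that $|\mu_t|\to\infty$ along a sequence $t\to0+$. Dividing (6.1) by $|\mu_t|$ and passing to a subsequence, we obtain a unit vector $\nu\in\Lambda$ with $A^T\nu=0$. For small $\delta>0$, the pair $(x^0,\pi^0+\delta\nu)$ is then a second solution of (2) at $t=0$, contrary to (U).

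So $\mu_t$ is bounded, and for small $t$ it meets none of the bounds $|\nu_i|\le R_t$ with equality. It is thus a local, hence global, maximizer of the linear function $\nu\cdot\gamma_t(d_t)$ on the convex set $\Lambda$. This is (6.2). Q.E.D.

*Proof of Theorem 2 (i).* The constraints of (4) are linear, so each local minimizer of (4) yields a solution of (3). By (U), $\dot x$ is the only local minimizer. It is strict, since a sufficiently close feasible point with the same value would be another one. Hence Lemma 3 applies with $\psi_t=\varphi_t$, $e=\dot x$ and a small ball $B$.

Let $(d_t,\mu_t)$ be the resulting pairs. Passing to the limit in (6) shows that $(\dot x,\mu)$ solves (3) for every limit point $\mu$ of $\mu_t$. Therefore $(d_t,\mu_t)\to(\dot x,\dot\pi)$.

For small $t$, the pair $x=x^0+td_t$, $\pi=\pi^0+t\mu_t$ solves (2). Indeed,

$$
\nabla_xL(x,\pi,t)=t\,[\nabla\varphi_t(d_t)+\gamma_t'(d_t)^T\mu_t]=0 .
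$$

For $i\in I$ we have $g_i(x,t)=0$ and $\pi_i>0$. For $i\in J$ we have $g_i(x,t)<0$ and $\pi_i=0$. For $i\in K$, the numbers $g_i(x,t)=t\gamma_{t,i}(d_t)\le0$ and $\pi_i=t\mu_{t,i}\ge0$ have product zero.

By (U), this pair is $(x(t),\pi(t))$, and (5) follows. Q.E.D.

*Proof of Theorem 2 (ii).* Put $d_t=(x(t)-x^0)/t$, and suppose that $d_t$ has a finite limit $d$ along some sequence $t\to0+$. We show that $d$ solves (4).

Take any $e\in D_0$; this set contains $\dot x$ and so is not empty. Lemma 3, with $\psi_t(y)=|y-e|^2$, supplies points $e_t\in D_t$ tending to $e$. For small $t$, the point $x^0+te_t$ is feasible for (1), and $\pi^0\cdot g$ vanishes there. The inequality $f(x(t),t)\le f(x^0+te_t,t)$ thus becomes

$$
\varphi_t(d_t)+\frac1t\sum_{i\in I}\pi_i^0\,\bigl(-\gamma_{t,i}(d_t)\bigr)\le\varphi_t(e_t).
$$

Feasibility of $x(t)$ gives $\gamma_{t,i}(d_t)\le0$ for $i\in I\cup K$, so every term of the sum is nonnegative. Along our sequence, the inequality therefore forces $\gamma_{t,i}(d_t)\to0$ for $i\in I$, and also $\varphi_0(d)\le\varphi_0(e)$. Hence $d\in D_0$, and $d$ is a global minimizer of (4). Q.E.D.

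Equality constraints may be admitted without changing these proofs. Their indices are placed in $I$, and their multipliers are unrestricted in sign.

## IV. CONVEX PROBLEMS AND OTHER SPECIAL CASES

Let $C=\{d\mid (Ad)_i=0\ (i\in I),\ (Ad)_i\le0\ (i\in K)\}$.

**COROLLARY 4.** Hypothesis (U) implies (5) in each of the following cases.

(i) $H$ is positive semidefinite, as it is when $f(\cdot,0)$ and the $g_i(\cdot,0)$ are convex.

(ii) $d^THd>0$ for every nonzero $d\in C$.

(iii) $x^0$ solves (1) at $t=0$, and the homogeneous system has only the zero solution.

(iv) $K$ is empty.

*Proof.* (i) Problem (4) is convex, so its Kuhn-Tucker point $\dot x$ is a minimizer. Apply Theorem 2 (i).

(ii) If $\varphi_0$ were bounded above on a sequence $d_k\in D_0$ with $|d_k|\to\infty$, a limit point $d$ of $d_k/|d_k|$ would be a unit vector in $C$ with $d^THd\le0$. So the sublevel sets of $\varphi_0$ in $D_0$ are compact, and (4) has a minimizer.

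(iii) The constant family $f(x,0)$, $g(x,0)$ satisfies (U) and has the constant solution $x^0$. By Theorem 2 (ii), its quadratic program, that of minimizing $\frac12d^THd$ on $C$, has a global minimizer. Every such minimizer yields a solution of the homogeneous system and hence is $0$. This puts us in case (ii).

(iv) Set $\pi_i=0$ for $i\in J$, and consider the equations $\nabla_xL=0$ and $g_i=0$ $(i\in I)$ in the remaining unknowns. Their linearization is (3), which is now a uniquely solvable square linear system. The classical implicit function theorem gives a branch through $(x^0,\pi^0)$ with derivative $(\dot x,\dot\pi)$. For small $t\ge0$ this branch satisfies (2), so it is $(x(t),\pi(t))$. Q.E.D.

Under (U) and our smoothness assumption, case (i) covers the linearly constrained convex programs and the chemical equilibrium problems of Ref. 1, Secs. IV and V.

It also covers problems for which the second-order sufficient condition in (ii) fails. An example is to minimize $x^4+tx$ subject to $x\ge0$. Here (U) holds, with $x(t)=0$ and $\pi(t)=t$. Yet $H=0$, and every $(d,0)$ with $d\ge0$ solves the homogeneous system.

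## V. KUHN-TUCKER POINTS THAT NEED NOT BE MINIMA

When the $x(t)$ do not solve (1), Theorem 2 gives only a sufficient condition. For completeness we add two others, by the standard normalization argument (compare Ref. 7).

**THEOREM 5.** Let $(x(t),\pi(t))$ be solutions of (2) tending to $(x^0,\pi^0)$, and let (3) have exactly one solution. Then (5) holds if the difference quotients of $(x,\pi)$ are bounded, or if the homogeneous system has only the zero solution.

*Proof.* Put $z_t=(x(t)-x^0,\pi(t)-\pi^0)$ and $r_t=t+|z_t|$. For small $t$,

$$
\nabla_xL=0,\qquad g_i=0\ \ (i\in I),\qquad \pi_i=0\ \ (i\in J),\qquad \min(\pi_i,-g_i)=0\ \ (i\in K).
$$

Let $(w,\tau)$ be a limit point of $(z_t,t)/r_t$, so that $\tau+|w|=1$. Dividing these equations by $r_t$ shows that $w$ solves (3) with $\tau b$ and $\tau c$ in place of $b$ and $c$. Either hypothesis excludes $\tau=0$. Hence $w/\tau=(\dot x,\dot\pi)$ at every limit point, which gives (5). Q.E.D.

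## APPENDIX

## SYSTEMS OF INEQUALITIES

The following contains Theorem 3 of the Appendix of Ref. 1. Here the linearized system has a convex solution set, which (3) need not have. The familiar device of moving along a segment back to a fixed sphere then replaces the appeal to Ref. 2.

**THEOREM 6.** Let the vector function $F(y,p)$ be differentiable at $(y^0,p^0)$. Let $(y^\ell,p^\ell)\to(y^0,p^0)$, with

$$
F(y^\ell,p^\ell)\ge0,\qquad t_\ell=|p^\ell-p^0|>0,\qquad (p^\ell-p^0)/t_\ell\to\dot p .
$$

Let $F_a$ consist of the components of $F$ that vanish at $(y^0,p^0)$. At that point put $G=\partial F_a/\partial y$ and $h=(\partial F_a/\partial p)\,\dot p$. Write $u_\ell=(y^\ell-y^0)/t_\ell$.

(i) Every limit point $u$ of $u_\ell$ satisfies $Gu+h\ge0$.

(ii) If $Gu+h\ge0$ has exactly one solution $\dot y$, then $u_\ell\to\dot y$.

*Proof.* By differentiability there are positive numbers $\delta_\ell\to0$ such that, in each component,

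$$
Gu_\ell+h\ge-\delta_\ell(1+|u_\ell|).
$$

This gives (i).

For (ii), suppose that $|u_\ell-\dot y|\ge\varepsilon>0$ along a subsequence. Put $\lambda_\ell=\varepsilon/|u_\ell-\dot y|\le1$ and $w_\ell=(1-\lambda_\ell)\dot y+\lambda_\ell u_\ell$. Then $|w_\ell-\dot y|=\varepsilon$, and

$$
Gw_\ell+h\ge-\delta_\ell\lambda_\ell(1+|u_\ell|)\ge-\delta_\ell(1+|\dot y|+\varepsilon).
$$

A limit point of $w_\ell$ is thus a solution at distance $\varepsilon$ from $\dot y$, contrary to uniqueness. Q.E.D.
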